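# Unconstrained Learning Rates Determine the Regret–Violation Frontier of Return-on-Spend Bidding, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study auto-bidding under a return-on-spend constraint (ROSC) in $T$ i.i.d. auctions whose allocation and payment functions are hidden. The auctions need not be truthful: payments only have to lie between the Myerson payment and the first-price payment. We consider any class of such markets that is closed under rescaling and under adding posted-price slots. Contexts are arbitrary, and so is the feedback, provided it includes the bidder's own outcome. Let $\rho(U)$ be $\sqrt U$ plus the minimax regret of an *unconstrained* utility maximizer when at most $U$ units of utility are available. We prove that, up to factors polylogarithmic in $T$, the optimal trade-off between ROSC violation and regret is the curve $(\rho(U),\,T\rho(U)/U)$. When no violation is allowed and the best per-slot utility is of order $\beta\ge 1/T$, the minimax regret is $\rho(\beta T)/\beta$ up to such factors, and it is attained without knowing $\beta$. The proofs are reductions, in both directions, between the constrained and the unconstrained problem.

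## 1 Introduction

An auto-bidder takes part in $T$ auctions drawn i.i.d. from an unknown distribution. Before each auction it sees the value of the ad slot, but not the allocation and payment functions. It wants to collect as much value as possible subject to the ROSC, which says that total payment must not exceed total value. Regret is measured against a bidder that knows the distribution and meets the ROSC in expectation.

Vaze and Sinha [1] showed that strict satisfaction of the ROSC forces linear regret in the worst case. They asked which pairs of regret and violation are achievable, and in particular what regret is possible with violation $T^\alpha$. They also asked how near-optimal guarantees under the strict ROSC can be extended beyond threshold allocation functions.

The answers depend on the auction format, on the feedback, and on how prices are correlated with values. We show that, under mild conditions, these features matter only through one function: the learning rate of a bidder who has no constraint.

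### 1.1 Prior Work

For truthful auctions, Feng, Padmanabhan and Wang [2] obtain regret $O(\sqrt T)$ with violation $O(\sqrt T\log T)$. They remove the violation when some policy has constant positive slack, which is Slater's condition. For threshold auctions with a constant value, [1] gives a strictly feasible algorithm with regret $\tilde O(\sqrt T)$ under drift assumptions. For $K$ values it gives a learn-then-bid algorithm with competitive ratio close to $1/2$.

Non-truthful auctions have been treated one model at a time. Aggarwal, Fikioris and Zhao [3] assume a known payment rule and Slater's condition. They obtain regret $\tilde O(\sqrt T)$ with full feedback and, for independent values, $\tilde O(T^{3/4})$ with bandit feedback. They also prove an $\Omega(\sqrt{T/\beta})$ lower bound for exact feasibility with slack $\beta$. Deng, Li, Tang and Zhang [4] obtain the same two rates, for both regret and violation, in first-price auctions with independent values. Hu et al. [5] obtain $\tilde O(\sqrt T)$ and $\tilde O(T^{2/3})$ in a linear first-price model under Slater's condition. None of these upper bounds gives sublinear regret with violation below $\sqrt T$ in the absence of slack.

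### 1.2 Related Problems

**Bandits with constraints.** The usual reduction plays a Lagrangian game between a primal and a dual learner [6, 7]. Since the multiplier keeps changing, the primal learner needs an adversarial guarantee, and for signed constraints even an interval-regret guarantee [8]. Regression oracles are an alternative [9]. Our reduction uses only learners for i.i.d. input with a fixed objective, and its violation can be far below $\sqrt T$.

**Unconstrained bidding.** Utility maximization in repeated auctions is much better understood [10, 11, 12]. Our reductions transfer its upper and lower bounds to the ROSC.

### 1.3 Our Contributions

The results below hold for any closed class of standard markets (Definitions 1 and 2). The function $\rho$ is given in Definition 3.

- **Lower bound.** For $1\le U\le T/8$, expected violation $\Gamma$ and regret $R$ must satisfy $\Gamma+UR/T=\tilde\Omega(\rho(U))$ (Theorem 1).
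- **Matching algorithm.** For every such $U$, an algorithm has violation $\tilde O(\rho(U))$ at all times on every sample path, and regret $\tilde O(T\rho(U)/U)$. No slack is assumed (Theorems 2 and 3). If $\rho(U)=\tilde\Theta(U^\kappa)$ and $0<\alpha<\kappa$, the optimal regret with violation $T^\alpha$ is therefore $\tilde\Theta(T^{1-\alpha(1-\kappa)/\kappa})$.
- **Strict ROSC.** One algorithm never violates the ROSC and has competitive ratio $1-\tilde O(\rho(\beta T)/(\beta T))$ on every market with surplus $\beta\ge1/T$. This loss is minimax optimal up to logarithms (Theorem 4).
- **Explicit rates.** We compute $\rho$ for the $K$-value model of [1] with hidden, non-truthful auctions, under two kinds of feedback (Theorem 5).

## 2 Problem Formulation

Throughout, $T\ge64$ and $L=\lceil\log_2T\rceil$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $L$.

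A *market* $\mathcal D$ is a distribution over tuples $(z,x,p,f)$, sampled independently in each slot.

- The *context* $z$ is seen before bidding and includes the value $v\in[0,1]$.
- The allocation and payment functions $x,p:[0,\infty)\to[0,1]$ are hidden and non-decreasing, with $x(0)=0$.
- After bidding $b$, the bidder sees the feedback $f(b)$. Together with the context, it determines at least $x(b)$ and $p(b)$.

**Definition 1.** A market is *standard* if, in every slot and for all $b$,
$$b\,x(b)-\int_0^b x(y)\,dy\ \le\ p(b)\ \le\ b\,x(b).\tag{1}$$

Truthful auctions have equality on the left, and first-price auctions have equality on the right. Generalized second-price auctions, soft floors, and unknown random mixtures of these formats are also standard.

In slot $t$ the bidder obtains value $r_t=v_tx_t(b_t)$ and *slack* $s_t=r_t-p_t(b_t)$. The cumulative constraint violation is $\mathrm{CCV}(t)=-\sum_{\tau\le t}s_\tau$.

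A *policy* $\pi$ maps contexts to random bids. Write $r(\pi)$ and $s(\pi)$ for its expected value and slack in one slot, and put
$$\mathrm{opt}=\sup\{r(\pi):s(\pi)\ge0\},\qquad \beta=\sup_\pi s(\pi).$$
We call $\beta$ the *surplus* of the market. It satisfies $0\le\beta\le\mathrm{opt}\le1$.

The benchmark of [1] knows $\mathcal D$ and meets the ROSC in expectation. Averaging its policies over time shows that its value is $T\cdot\mathrm{opt}$. An algorithm $\mathcal A$ has value $V_{\mathcal A}(T)=\mathbb E\sum_tr_t$ and regret $\mathcal R_{\mathcal A}(T)=T\cdot\mathrm{opt}-V_{\mathcal A}(T)$.

Prior knowledge is described by a class $\mathcal C$ of markets that contains $\mathcal D$.

**Definition 2.** A nonempty class is *closed* if it is preserved by the following two operations.

- *Rescaling.* For $\sigma,\gamma\in(0,1]$, replace $v$, $x(b)$, $p(b)$, $f(b)$ by $\sigma v$, $x(b/\gamma)$, $\gamma p(b/\gamma)$, $f(b/\gamma)$. The factors are announced in the context. When $\sigma=1$, we denote the result by $\mathcal D^\gamma$.
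- *Padding.* With a fixed probability in $[0,1]$, replace the slot by a random *posted-price slot*. Its context identifies it as such and displays a value and a price $\theta\in[0,1]$. A positive bid of at least $\theta$ wins it and pays $\theta$.

Both operations preserve (1). The *closure* of a class is the smallest closed class containing it.

In the unconstrained problem, a *learner* maximizes its utility $\sum_ts_t$. Its regret over $n$ slots is $n\beta-\mathbb E\sum_{t\le n}s_t$. This is the expected sum of the *gaps* $\beta-\mathbb E[s_t\mid\text{past}]$, which are non-negative.

**Definition 3.** Let $\mathrm{Reg}(n,U)$ be the minimax regret of a learner over $n$ slots, on the markets of $\mathcal C$ with $n\beta\le U$. The learner may depend on $n$, $U$ and $\mathcal C$. For $1\le U\le T$, let
$$\rho(U)=\sqrt U+\max_{n\le T}\mathrm{Reg}(n,U).$$

The function $\rho$ is non-decreasing. Always bidding zero gives $\rho(U)\le2U$, and halving the horizon gives $\rho(2U)\le3\rho(U)$.

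## 3 WarmUp

A logarithmic fraction of the surplus can be collected safely and without learning. The *shading policy* bids $\max\{0,v-2^{-j}\}$, with $j$ uniform in $\{1,\dots,2L\}$. This is the familiar random geometric price; see for example [13]. Let $\beta_0$ be its expected slack.

**Lemma 1.** In a standard market, shading never has negative slack, and $\beta_0\le\beta\le2L\beta_0+T^{-2}$. Moreover, every policy $\pi$ satisfies
$$\mathbb E_\pi|vx(b)-p(b)|\le4L\beta+(\beta-s(\pi))+2T^{-2}.\tag{2}$$

*Proof.* Set $x=0$ on negative arguments. By the right side of (1), the $j$-th shaded bid has slack at least $2^{-j}x(v-2^{-j})\ge0$. By the left side of (1) and monotonicity, every bid $b$ satisfies
$$vx(b)-p(b)\le\int_0^vx(y)\,dy\le2^{-2L}+\sum_{j=1}^{2L}2^{-j}x(v-2^{-j}).$$
Hence $\mathbb E_\pi(vx-p)^+\le2L\beta_0+T^{-2}$, which bounds $\beta$. For (2), use $|u|=2u^+-u$ and $\beta_0\le\beta$. ∎

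To *calibrate* means to shade until the total slack reaches $18L$, say at time $\tau$, and to set $\hat\beta=18L/\tau$. If $\beta_0>0$, then Wald's identity and the multiplicative Chernoff bounds give
$$\beta_0\,\mathbb E\tau\le18L+1,\qquad \mathbb P\left(\beta_0/3\le\hat\beta\le2\beta_0\right)\ge1-2T^{-3}.\tag{3}$$

## 4 Lower Bound on Regret and Violation for Any Online Algorithm

**Theorem 1.** Let $\mathcal C$ be closed, let $1\le U\le T/8$, and let $\Gamma,R\ge0$. Suppose that an algorithm has $\mathbb E\,\mathrm{CCV}(T)\le\Gamma$ and regret at most $R$ on every market of $\mathcal C$ with $U\le\beta T\le2U$. Then
$$\Gamma+\frac UT\,R=\Omega\!\left(\frac{\rho(U)}L\right).$$

The proof is in Appendix A. We pad a market with slots whose price is slightly above their value. These slots convert slack into value at a rate of order $T/U$. A good constrained bidder must then maximize utility on the original slots, so it can be used as a learner. The $\sqrt U$ term comes from a two-market argument of the kind used in [1].

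## 5 Algorithm that Matches the Lower Bound

**Definition 4.** A learner is an $(\varepsilon,C)$*-learner* for a market if
$$\mathbb E\sum_{t\le N}s_t\ge(1-\varepsilon)\beta\,\mathbb EN-C$$
for every random number of slots $N\le T$ such that each decision to continue is made before the next slot is drawn.

To run a learner *at weight* $w>1$, set $\gamma=1-1/w$ and divide its bids by $\gamma$. It then faces the market $\mathcal D^\gamma$, and its utility $u_t$ satisfies
$$u_t=s_t+p_t(b_t)/w,\qquad wu_t=r_t+(w-1)s_t.\tag{4}$$
Thus $w-1$ is a Lagrange multiplier.

A learner for i.i.d. input need not tolerate a changing weight. Each weight therefore needs its own copy, and each copy loses $C$ while it learns. The difficulty is to control the slack while using few distinct weights. Our algorithm walks on a ladder of weights, and adds a rung only where it keeps oscillating.

**Algorithm Ladder.** Let $c_0=10^5$ and
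$$H=24C+2L/\varepsilon,\qquad Q=H/\varepsilon,\qquad W=c_0LH.$$
If $c_0L\varepsilon>1$, always bid zero. Otherwise start with debt $B=0$. Run the following *epoch* repeatedly while $B<(L+1)W$, and bid zero afterwards.

1. Set $a=2^{B/W}$ and $w_{\rm hi}=8a$. Set $w_{\rm lo}=a/8$ if $a\ge16$, and $w_{\rm lo}=1+1/T$ otherwise.
2. Create the rungs $0$ and $1$, and stand on rung $0$. Each rung $y\in[0,1]$ has its own fresh copy of the learner, run at weight $w_{\rm lo}+y(w_{\rm hi}-w_{\rm lo})$. A copy keeps its state between visits.
3. Make a *visit*: let the current rung's copy bid until the slack collected in this visit has absolute value at least $H$. Move to the next rung above if this slack is negative, and to the next rung below if it is positive. Stay if there is no such rung.
4. Call the interval between adjacent rungs a *link*. When a link of length $d$ has been crossed $2/d$ times, split it by making its midpoint a rung. The two new links start with zero crossings. Return to step 3.
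5. Let $S$ and $Y$ be the slack and value collected in the epoch. End the epoch after the first slot at which
   - (i) $S\le-W$, or
   - (ii) $a\ge16$ and $S\ge W$, or
   - (iii) $Y\ge aQ$,

   or when the horizon ends. Then replace $B$ by $(B-S)^+$.

**Theorem 2.** Let $\mathcal D$ be standard and $\varepsilon>0$. Suppose that the learner is an $(\varepsilon,C)$-learner for $\mathcal D^\gamma$ for every $\gamma\in(0,1)$. Then Ladder has $\mathrm{CCV}(t)\le(L+3)W$ for all $t$ on every sample path. For every $T'\le T$,
$$V_{\rm Ladder}(T')\ge(1-c_0L\varepsilon)\,T'\cdot\mathrm{opt}-5W.$$

The proof is in Appendix B and has three parts.

1. Repeated crossings of a link far from the best weight require many moves in the wrong direction. These are charged to the learners' regret and to noise, which (2) keeps small. Hence an epoch uses $O(L)$ rungs in expectation.
2. A link is split before its crossings cost more than $O(aH)$ in value.
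3. When the debt moves by $W$, the walk trades slack for value at a better rate than the nominal rate $a-1$. This gain pays for restarting the learners. An epoch of type (iii) pays for the restart from a small fraction of its value.

Bids driven by the running slack appear in [1, 2], and the exponential multiplier is from [2]. The walk is related to noisy binary search [14], and the splitting rule to zooming [15].

The next lemma, proved in Appendix C, supplies the learner.

**Lemma 2.** For every class of standard markets and every $U\in[1,T]$, one learner is an $(\varepsilon,C)$-learner for all markets of the class, with $\varepsilon=24L\rho(U)/U$ and $C=3\rho(U)+37L^2$.

Since $\rho(U)\ge\sqrt U$, these parameters give $H=O(L^2\rho(U))$. A closed class contains $\mathcal D^\gamma$ whenever it contains $\mathcal D$. Theorem 2 thus gives the **main upper bound**.

**Theorem 3.** Let $\mathcal C$ be a closed class of standard markets, and let $U\in[1,T]$. There is an algorithm $\mathcal A$ such that, on every market of $\mathcal C$, $\mathrm{CCV}(t)=O(L^4\rho(U))$ for all $t$ on every sample path, and
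$$V_{\mathcal A}(T')\ge\left(1-O\!\left(\frac{L^2\rho(U)}U\right)\right)T'\cdot\mathrm{opt}-O(L^3\rho(U))\qquad\text{for all }T'\le T.$$
In particular, $\mathcal R_{\mathcal A}(T)=O(L^3T\rho(U)/U)$.

Choosing $U$ within polylogarithmic factors of $T^{\alpha/\kappa}$ in Theorems 1 and 3 answers the question of [1] about violation $T^\alpha$.

**Corollary 1.** Suppose that a closed class of standard markets has $\rho(U)=\tilde\Theta(U^\kappa)$ on $[1,T]$, and fix $0<\alpha<\kappa$. The minimax regret with violation at most $T^\alpha$ is $\tilde\Theta(T^{1-\alpha(1-\kappa)/\kappa})$. The rate is the same whether the violation is bounded in expectation at time $T$, or at all times on every sample path.

**Remark 1.** Since gaps are non-negative, any learner with expected regret $C$ over $T$ slots is an $(\varepsilon,C)$-learner for every $\varepsilon$. With $\varepsilon=T^{-1/2}$, Theorem 2 gives regret and violation $\tilde O(C+\sqrt T)$. For first-price auctions with independent values, one may take $C=\tilde O(\sqrt T)$ when only the winning bid is announced [12]. With win/loss feedback one may take $C=\tilde O(T^{2/3})$ [11], which improves the $\tilde O(T^{3/4})$ bound of [4].

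**Remark 2.** The left inequality in (1) cannot be dropped. Let $v=1/2$, and let bids of at least $1$ win at a price that is $0$ or $1$ with equal probability. The closure of this single market has $\rho(U)=\sqrt U$, and the benchmark wins every slot. However, the slack performs a symmetric random walk on the slots won. An algorithm with sample-path violation at most $\Gamma$ therefore wins only $O((\Gamma+1)\sqrt T)$ slots in expectation.

## 6 Algorithm that Strictly Satisfies the ROSC

As in [2, 3], we first save enough slack to cover the later violation. Here calibration decides how much to save.

**Algorithm Strict-Ladder.**

1. Calibrate, and set $U=\max\{1,T\hat\beta/2\}$.
2. Continue shading until the total slack reaches the violation bound of Theorem 3 for this $U$.
3. Run the algorithm of Theorem 3 on the remaining slots.

**Theorem 4.** Let $\mathcal C$ be a closed class of standard markets. Strict-Ladder has $\mathrm{CCV}(t)\le0$ for all $t$ on every sample path. On every market of $\mathcal C$ with $\beta T\ge1$,
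$$V_{\text{Strict-Ladder}}(T)\ge\left(1-O\!\left(\frac{L^5\rho(\beta T)}{\beta T}\right)\right)T\cdot\mathrm{opt}.$$
Conversely, let $1/T\le\beta\le1/8$. Every algorithm that satisfies the ROSC in expectation on $\mathcal C$ has regret $\Omega(\rho(\beta T)/(L\beta))$ on some market of $\mathcal C$ with surplus in $[\beta,2\beta]$.

*Proof.* Feasibility follows from Lemma 1 and Theorem 3. The converse is Theorem 1 with $\Gamma=0$ and $U=\beta T$.

For the value, write $\rho_*=\rho(\beta T)$. Lemma 1 gives $\beta_0\ge\beta/(4L)$. On the event in (3), we thus have $\beta T/(24L)\le U\le\beta T$. On this event the first two steps end by the time shading has collected slack $O(L^4\rho_*)$. By Wald's identity this takes $O(L^5\rho_*/\beta)$ slots in expectation, and each such slot forgoes at most $\mathrm{opt}$.

The third step loses at most $O(L^3\rho_*/(\beta T))\,T\cdot\mathrm{opt}+O(L^3\rho_*)$. The second term is absorbed by the first because $\mathrm{opt}\ge\beta$. Finally, failure of the event in (3) costs a fraction at most $2T^{-3}\le\rho_*/(\beta T)$ of the benchmark. ∎

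The linear regret found in [1] thus corresponds to one end of a curve. The loss becomes negligible once $\beta T$ exceeds $\rho(\beta T)$ by a large enough polylogarithmic factor.

## 7 Explicit Rates with $K$ Values

Suppose that the context takes at most $K$ values, as in the $K$-value model of [1]. The auction may depend arbitrarily on the context. We consider the closures of two classes.

- $\mathcal C_{\rm curve}$: the auctions are arbitrary standard auctions, and the functions $x_t,p_t$ are revealed after the bid.
- $\mathcal C_{\rm own}$: a bid $b$ wins if it reaches a hidden threshold $\theta_t>0$, and then pays $q_t(b)\in[\theta_t,b]$. The price rule $q_t$ is hidden, random, non-decreasing and $1$-Lipschitz. The bidder sees only its own outcome.

**Theorem 5.** For $\mathcal C_{\rm curve}$, $\rho(U)=\tilde\Theta(\min\{U,\sqrt{KU}\})$. For $\mathcal C_{\rm own}$, $\rho(U)=\tilde\Theta(\min\{U,K^{1/3}U^{2/3}\})$.

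The proof, in Appendix D, concerns only unconstrained learning. Theorems 1, 3 and 4 then give the following minimax regrets, up to logarithms.

| Class | Violation $\Gamma$, with $1\le\Gamma\le\rho(T)/\mathrm{polylog}\,T$ | Strict ROSC, surplus of order $\beta\ge1/T$ |
|---|---|---|
| $\mathcal C_{\rm curve}$ | $\min\{T,\ KT/\Gamma\}$ | $\min\{T,\ \sqrt{KT/\beta}\}$ |
| $\mathcal C_{\rm own}$ | $\min\{T,\ T\sqrt{K/\Gamma}\}$ | $\min\{T,\ (K/\beta)^{1/3}T^{2/3}\}$ |

For $K=1$ and constant surplus, the first row extends the $\tilde O(\sqrt T)$ strict guarantee of [1] to all standard auctions, provided the functions are revealed after bidding.

## 8 Conclusions

For closed classes of standard i.i.d. markets, the unconstrained learning rate determines both the regret–violation frontier and the cost of strict feasibility, up to polylogarithmic factors. A new auction format or feedback model can therefore be analysed without reference to the constraint. We have not optimized the constants or the logarithms. We leave open whether a similar characterization holds for several simultaneous return-on-spend constraints.

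## Appendix A. Proof of Theorem 1

Let $\mathcal A$ be the given algorithm. We bound the two terms of $\rho(U)$ separately.

**The learning term.** Fix $n\le T/8$, and put $\phi=n/T$ and $\mu=4U/T\le1/2$. Take any $\mathcal D\in\mathcal C$ whose surplus satisfies $n\beta\le U$, so that $\phi\beta\le\mu/4$. Form a market $\mathcal D'\in\mathcal C$ with three types of slots.

- With probability $\phi$, the slot is *original*: it is drawn from $\mathcal D$, and its value is multiplied by $1-\mu$.
- With probability $1/4$, it is a *gift* with value $\mu$ and posted price $0$.
- Otherwise it is a *filler* with value $1-\mu$ and posted price $1$.

The surplus of $\mathcal D'$ lies in $[\mu/4,\mu/2]=[U/T,2U/T]$, so the hypothesis applies to it. In $\mathcal D'$,
$$\mu r_t+(1-\mu)s_t=\begin{cases}(1-\mu)u_t&\text{on an original slot},\\ \mu\,x_t(b_t)&\text{on a gift},\\ 0&\text{on a filler},\end{cases}\tag{5}$$
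where $u_t$ is the utility of the bid in $\mathcal D$.

Take a policy $\pi$ for $\mathcal D$ with $s(\pi)\ge0$. Playing it on original slots and taking all gifts gives expected slack
$$\phi\,(s(\pi)-\mu r(\pi))+\mu/4\in[0,\mu/2].$$
Fillers occur with probability at least $1/2$ and use slack $\mu$ each. Buying a suitable fraction of them therefore makes the expected slack exactly zero. Applying (5) and letting $s(\pi)\to\beta$, we get
$$\mu\cdot\mathrm{opt}(\mathcal D')\ge(1-\mu)\phi\beta+\mu/4.$$
Now sum (5) along a run of $\mathcal A$ and use its two guarantees:
$$n\beta-\mathbb E\sum_{t\text{ original}}u_t\ \le\ \frac{\mu R}{1-\mu}+\Gamma\ \le\ \frac{8UR}T+\Gamma.\tag{6}$$

Given the sequence of slot types, $\mathcal A$ acts as a learner on the original slots. The left side of (6) is the expected sum of its gaps. The number of original slots is binomial with integer mean $n$, so it is at least $n$ with probability at least $1/2$.

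Define a learner for $\mathcal D$ as follows. It samples the sequence of types conditioned on that event and simulates $\mathcal A$, using its own $n$ slots as the first $n$ original slots. This learner does not depend on $\mathcal D$. Since gaps are non-negative, its regret is at most twice the right side of (6).

Any horizon of at most $T$ slots splits into at most $16$ pieces of length at most $T/8$. Hence
$$\max_{n\le T}\mathrm{Reg}(n,U)\le256\,UR/T+32\,\Gamma.\tag{7}$$

**The square-root term.** Put $q=2U/T\le1/4$ and $\delta=1/(10L\sqrt U)$. Consider two markets that consist only of posted-price slots.

- A gift of value $1$ and price $0$ has probability $q$ in market 1 and $(1-\delta)q$ in market 2.
- A filler of value $1/2$ and price $1/2+2q$ has probability $1/2$ in both.
- All other slots have value $0$ and price $1$.

Both markets lie in $\mathcal C$ and have $U\le\beta T\le2U$. Let $X\in[0,1]$ be the number of fillers that $\mathcal A$ declines, divided by $T$.

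In market 1, buying all gifts and fillers is feasible, so $\mathbb E_1X\le2R/T$. In market 2, the expected total slack is at most $-2\delta U+4U\,\mathbb E_2X$. Thus $\mathbb E_2X\ge\delta/2-\Gamma/(4U)$.

Let $\Lambda$ be the log-likelihood ratio of market 2 to market 1 over all $T$ slots. It is a sum of independent terms bounded by $2\delta$ in absolute value. Under market 2, their second moments sum to at most $T(4\delta^2q+16\delta^2q^2)\le16\delta^2U$. Bounding KL divergence by $\chi^2$ divergence gives $\mathbb E_2\Lambda\le4\delta^2U\le1$. By Bernstein's inequality,
$$\mathbb P_2(\Lambda>2)\le\exp\!\left(-\frac1{32\delta^2U+8\delta/3}\right)\le e^{-2L}\le\frac\delta4.$$
Therefore $\mathbb E_2X\le e^2\,\mathbb E_1X+\delta/4$. Combining the bounds on $X$ gives
$$\frac{\sqrt U}{10L}=\delta U\le\Gamma+\frac{60\,UR}T.$$
Together with (7), this proves the theorem. ∎

## Appendix B. Proof of Theorem 2

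If $c_0L\varepsilon>1$, both claims are trivial. Otherwise $\varepsilon\le1/2$ and $2\le W\le Q$.

**Violation.** By induction, $\mathrm{CCV}\le B$ between epochs. An epoch starts with $B<(L+1)W$, and $S\ge-W-1$ throughout it. Hence $\mathrm{CCV}(t)\le(L+3)W$.

**Notation for one epoch.** Condition on the history at the start of an epoch. In Steps 1–3, sums run over the slots of this epoch. Let $n$ be its length and $m$ its final number of rungs. Let $y_t$ and $w_t$ be the rung and weight used in slot $t$, and put $\Delta=w_{\rm hi}-w_{\rm lo}$. Then
$$6a\le\Delta\le8a,\qquad a/16\le w_t\le8a.$$

A bar denotes expectation conditional on the past. Let $\beta_w$ be the surplus of $\mathcal D^{1-1/w}$, and put
$$g_t=\beta_{w_t}-\bar u_t\ge0,\qquad G=\sum g_t,\qquad Z=\sum\beta_{w_t}.$$
By (4), the continuous function $\psi(w)=\sup_\pi[r(\pi)+(w-1)s(\pi)]$ equals $w\beta_w$. It is also at least $\mathrm{opt}$. Therefore
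$$\bar r_t+(w_t-1)\bar s_t=\psi(w_t)-w_tg_t\ge\mathrm{opt}-8a\,g_t.\tag{8}$$
Let $w^*=w_{\rm lo}+y^*\Delta$ minimize $\psi$ on $[w_{\rm lo},w_{\rm hi}]$. Then $\bar r_t+(w^*-1)\bar s_t\le\psi(w^*)\le\psi(w_t)$. Subtracting this from the equality in (8) gives
$$(w_t-w^*)\,\bar s_t\ge-8a\,g_t.\tag{9}$$

**Step 1: learning loss and noise.** The stopping rules give $Y\le aQ+1$ and $-W-1\le S\le17Q$. The total payment is thus $Y-S\le3aQ$. By (4),
$$\sum p_t(b_t)/w_t\le48Q,\qquad \sum u_t\le65Q.$$
In particular, $\mathbb EZ\le65Q+\mathbb EG$.

Each slot is assigned to a copy before it is drawn, so each copy receives i.i.d. input. Apply Definition 4 to every copy, conditionally on the history at its creation. Summing gives $\mathbb EG\le C\,\mathbb Em+\varepsilon\,\mathbb EZ$. Since $\varepsilon\le1/2$ and $\varepsilon Q=H$,
$$\mathbb EG\le2C\,\mathbb Em+130H.\tag{10}$$

Next, $|s_t|\le|u_t|+p_t(b_t)/w_t$. Applying (2) in the rescaled markets gives
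$$\mathbb E\sum|s_t|\le4L\,\mathbb EZ+\mathbb EG+49Q\le320LQ+5L\,\mathbb EG\le160H^2+2H\,\mathbb EG,\tag{11}$$
where the last step uses $2L\le\varepsilon H$.

For visit $i$, let $G_i$ be the sum of $g_t$, and $\xi_i$ the sum of $s_t-\bar s_t$, over its slots. Visits are delimited by stopping times, and $|s_t|\le1$. Orthogonality of martingale differences yields
$$\mathbb E\sum_i\xi_i^2\le\mathbb E\sum|s_t|.\tag{12}$$

**Step 2: the number of rungs.** Links are dyadic intervals. Call a link of length $d$ *near* if its distance from $y^*$ is less than $d$, and *far* otherwise. There are at most three near links of each length. A link can be split only if $2/d\le T$. Hence at most $3L$ near links are split.

Consider a far link $[y,y+d]$ that is split. Its crossings alternate in direction, so it was crossed $1/d$ times in each direction.

Suppose that $y\ge y^*+d$. Each upward crossing follows a visit $i$ to rung $y$ with slack at most $-H$. During such a visit, (9) gives $-\bar s_t\le8ag_t/(d\Delta)\le2g_t/d$. Hence
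$$H\le\frac{2G_i}d+|\xi_i|\le\frac{2G_i}d+\frac H2+\frac{\xi_i^2}{2H}.$$
Since $d\le1$, this implies
$$d\le\frac{4G_i}H+\frac{\xi_i^2}{H^2}.\tag{13}$$
If instead $y+d\le y^*-d$, each downward crossing follows a visit to rung $y+d$ with slack at least $H$. Now (9) gives $\bar s_t\le2g_t/d$, and (13) follows in the same way.

In both cases, the left sides of (13) sum to $1$ over the $1/d$ visits. Different links use different visits. So at most $4G/H+\sum_i\xi_i^2/H^2$ far links are split. By (10)–(12) and $H\ge24C$,
$$\mathbb Em\le162+3L+\frac{6\,\mathbb EG}H\le942+3L+\frac{\mathbb Em}2.$$
We conclude that
$$\mathbb Em\le6L+1884,\qquad \mathbb EG\le(L/2+287)H.\tag{14}$$

**Step 3: the cost of the walk.** Fix $y^\circ\in\{0,1\}$. Every visit except the last has slack within $1$ of $e_iH$, where $e_i=\pm1$. Let $y_i$ be its rung. We bound $\sum_i(y_i-y^\circ)e_i$ over these visits.

- A visit after which the walk stays in place has $(y_i,e_i)=(0,+1)$ or $(1,-1)$. It contributes at most $0$.
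- Two opposite crossings of a link of length $d$ together contribute $d$. Each link has at most $1/d$ such pairs and one unpaired crossing, so it contributes at most $2$.

Fewer than $2m$ links ever exist, so the sum is at most $4m$. There are at most $\sum|s_t|/H$ of these visits. The last visit has slack at most $H+1$ in absolute value. Thus, on every sample path and for both choices of $y^\circ$,
$$\sum(y_t-y^\circ)s_t\le M:=4mH+\frac1H\sum|s_t|+H+1.$$

By (11), (14) and $L\ge6$, we have $\mathbb E(G+M)\le1500LH\le W/64$. Summing (8) and using $\Delta\le8a$ now gives
$$\mathbb EY\ge\mathrm{opt}\cdot\mathbb En+\mathbb E\max_{w\in\{w_{\rm lo},w_{\rm hi}\}}(1-w)S-\frac{aW}8.\tag{15}$$

**Step 4: summing over epochs.** Define
$$\Phi(B)=\int_0^B(2^{h/W}-1)\,dh\ \ge\ \max\left\{0,\ \tfrac W2\,2^{B/W}-2W\right\}.$$
Let $B'=(B-S)^+$ be the debt after the epoch. There are three cases.

- If $S\le0$, then $|S|\le2W$, so $\Phi(B')-\Phi(B)\le(4a-1)|S|$. Also $(1-w_{\rm hi})S=(8a-1)|S|$.
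- If $S>0$ and $a\ge16$, then $S\le2W\le B$, so $\Phi(B')-\Phi(B)\le-(a/4-1)S$. Also $(1-w_{\rm lo})S=-(a/8-1)S$.
- If $S>0$ and $a<16$, then $\Phi(B')\le\Phi(B)$ and $(1-w_{\rm lo})S\ge-n/T$.

In all cases, the maximum in (15) is at least
$$\Phi(B')-\Phi(B)-\frac nT+\frac{aW}8\,\mathbf 1\{\text{(i) or (ii) holds}\}.$$
If (iii) holds, then $aW/8\le WY/(8Q)\le c_0L\varepsilon Y$. If none of (i)–(iii) holds, call the epoch *cut off*. Only the last epoch can be cut off.

Sum (15) over the at most $T$ epochs. Let $N$ be the number of slots spent in epochs, $B_f$ the final debt, and $a_f$ the value of $a$ in the last epoch. We obtain
$$(1+c_0L\varepsilon)\,V_{\rm Ladder}(T')\ge\mathbb E\left[N\cdot\mathrm{opt}+\Phi(B_f)-\frac{a_fW}8\,\mathbf 1\{\text{cut off}\}\right]-1.$$

The bracket is always at least $T'\cdot\mathrm{opt}-4W$:

- If the last epoch is cut off, then $N=T'$, and either $a_f<16$ or $a_f\le2\cdot2^{B_f/W}$. Hence $a_fW/8\le\Phi(B_f)+4W$.
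- If $N<T'$, then no epoch is cut off and $B_f\ge(L+1)W$. Hence $\Phi(B_f)\ge W(T-2)\ge T$.
- Otherwise $N=T'$, no epoch is cut off, and $\Phi(B_f)\ge0$.

Dividing by $1+c_0L\varepsilon$ completes the proof. ∎

## Appendix C. Proof of Lemma 2

The learner first calibrates. It then sets
$$\bar\beta=\min\{1,\ 6L\hat\beta+T^{-2}\},\qquad n=\min\{T,\lfloor U/\bar\beta\rfloor\}\ge1.$$
In each subsequent block of $n$ slots, it runs a fresh learner whose regret is at most $\rho(U)$ whenever $n\beta\le U$. Such a learner exists by Definition 3.

We bound the expected sum of gaps up to time $N$. By Lemma 1 and (3), calibration contributes at most
$$(2L\beta_0+T^{-2})\,\mathbb E\min\{\tau,T\}\le2L(18L+1)+1.$$
This also covers the case $\beta_0=0$, in which calibration never ends. Since gaps are at most $2$, failure of the event in (3) contributes at most $1$.

On that event, $\beta\le\bar\beta\le12L\beta+T^{-2}$. Thus $n\beta\le U$, and the number of blocks begun is at most
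$$1+N/n\le2+2N\bar\beta/U\le3+24L\beta N/U.$$
Whether a block begins is decided before its slots are drawn. Completing an interrupted block with fresh slots can only increase its sum of gaps. Each block begun therefore contributes at most $\rho(U)$ in conditional expectation. The total is at most
$$3\rho(U)+37L^2+\frac{24L\rho(U)}U\,\beta\,\mathbb EN,$$
as required. ∎

## Appendix D. Proof of Theorem 5

**Upper bounds.** Since $\rho(U)\le2U$, we may assume that $K\le U/8$. The learner takes a posted-price slot exactly when its value exceeds its price, which has zero gap. Rescaling preserves both families of auctions, so it remains to treat the $K$ contexts separately.

Let $\beta_k$ be the surplus conditional on context $k$, and let $n_k$ count its occurrences. Then $\sum_k\beta_k\,\mathbb En_k\le U$.

*The class $\mathcal C_{\rm curve}$.* Fix context $k$. Write $u(b)=vx(b)-p(b)$ and $g(b)=\beta_k-\mathbb Eu(b)$. After $j\ge1$ samples, bid a maximizer, to within $1/T$, of the empirical mean $\hat u_j(b)$.

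The level sets of $\lfloor T^2\,\mathbb E[x(b)+p(b)]\rfloor$ partition the bids into at most $2T^2+1$ intervals. On such an interval $I$,
$$v\inf_Ix-\sup_Ip\ \le\ u(b)\ \le\ v\sup_Ix-\inf_Ip.$$
By monotone convergence, the means of these two envelopes differ by at most $T^{-2}$. By (2), their second moments are at most $4L\beta_k+g(b)+3T^{-2}$ for every $b\in I$.

Apply Bernstein's inequality and a union bound to all envelopes. With probability at least $1-1/T$, simultaneously for all $b$,
$$|\hat u_j(b)-\mathbb Eu(b)|\le O\!\left(\sqrt{\frac{L(L\beta_k+g(b))}j}+\frac Lj\right)\le\frac{g(b)}2+O\!\left(L\sqrt{\frac{\beta_k}j}+\frac Lj\right).$$
The chosen bid thus has expected gap $O(L\sqrt{\beta_k/j}+L/j)$. Sum over $j$ and $k$, and apply the Jensen and Cauchy–Schwarz inequalities. The regret is $O(L\sqrt{KU}+KL^2)=O(L^2\sqrt{KU})$.

*The class $\mathcal C_{\rm own}$.* Put $\eta=(K/U)^{1/3}\le1/2$. In each context, use the bid $v$ and the bids $(v-(1-\eta)^j)^+$ for $j=0,1,\dots$, up to the first $j$ with $(1-\eta)^j\le1/T$. This grid has $A=O(L/\eta)$ bids, all with utility in $[0,1]$.

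In every slot, a bid above $v$ has utility no larger than the bid $v$. Rounding a bid $b\le v$ up to the grid raises it by at most $\eta(v-b)+1/T$. If $b$ wins, so does the rounded bid $b'$. The Lipschitz condition and $q(b)\le b$ then give $u(b')\ge(1-\eta)u(b)-1/T$. This also holds if $b$ loses.

Run Exp3 with exploration rate $\eta$ in each context. On $A$ arms with gains in $[0,1]$, its expected gain is at least $(1-(e-1)\eta)G_{\max}-A\ln A/\eta$, where $G_{\max}$ is the total gain of the best arm [16, Theorem 3.1]. The total regret is therefore at most
$$3\eta U+1+KA\ln A/\eta=O(L^2K^{1/3}U^{2/3}).$$

**Lower bounds.** We adapt the construction of [10], using first-price auctions with payments capped at $1$. Take $n=\lfloor U\rfloor$ slots and $K'=\min\{K,n\}$ equally likely values in $(1/2,1]$. Put $m=4n/K'$, and choose
$$(A,\eta)=\begin{cases}\left(2,\ 1/(14\sqrt m)\right)&\text{for }\mathcal C_{\rm curve},\\ \left(\lceil2m^{1/3}\rceil,\ 1/(6A)\right)&\text{for }\mathcal C_{\rm own}.\end{cases}$$

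For $j=1,\dots,A$, let $F_j=(A+j)/(3A)$ and $d_j=1/(6F_j)\in[1/4,1/2)$. For each value $v$, independently, draw a hidden index $i$ uniformly from $\{1,\dots,A\}$. The threshold is supported on the points $v-d_j$ and $\infty$, with
$$\mathbb P(\theta\le v-d_j)=F_j+\eta\,\mathbf 1\{j=i\}.$$
Say that a bid *selects* $j$ if $v-d_j$ is the largest support point not above it. A bid that does not select $i$ has expected utility at most $1/6$, and so has gap at least $\eta/4$.

Condition on the sequence of values, and consider a value that occurs at most $m$ times. Fix the indices of all other values. We bound the KL divergence between the learner's observations when this value's distribution is unperturbed and when it is perturbed at $i$.

- For $\mathcal C_{\rm own}$, only bids that select $i$ contribute, each at most $6\eta^2$. The average over $i$ is at most $6\eta^2m/A\le1/8$.
- For $\mathcal C_{\rm curve}$, the perturbation changes two probabilities by $\eta$ and leaves all of them at least $1/12$. The $\chi^2$ bound gives at most $24\eta^2m\le1/8$.

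By Pinsker's and Jensen's inequalities, a slot with this value selects $i$ with probability at most $1/A+1/4\le3/4$. Its expected gap is thus at least $\eta/16$.

The value of a given slot occurs at most $1+n/K'\le m/2$ times in expectation. By Markov's inequality, it occurs at most $m$ times with probability at least $1/2$. Hence $\mathrm{Reg}(n,U)\ge\eta n/32$. This is $\Omega(\sqrt{K'n})$ for $\mathcal C_{\rm curve}$ and $\Omega(K'^{1/3}n^{2/3})$ for $\mathcal C_{\rm own}$. ∎
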